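# LOWER BOUNDS ON STORED FLOWS FOR THE MAX-FLOW PROBLEM WITH PARAMETRIC CAPACITIES

Claude

*Autonomous unpublished manuscript*

When $n$ arcs of a network have independent parametric capacities, the max-flow value is determined by $2^n$ numbers. We ask how many flows must be stored so that, at every feasible parameter point, some linear combination of them is a max-flow. The answer can be exponentially larger than $2^n$. For all large $n$ we construct an acyclic network of exponential size, with zero lower capacities, which requires $2.002^n$ flows, however the flows and the coefficients are chosen.

No network with bounded max-flow value requires more than $2(n+1)3^n$ flows. For zero lower capacities we also find two worst cases exactly: $n2^{n-1}+1$ if all parametric arcs leave the source, and $\lfloor e\,n!\rfloor$ if only convex combinations are allowed, as in the method of Somers and Adler.

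## 1. Introduction

This paper studies how far the method of Somers and Adler [13] for parametric max-flows can be improved. Let $G=\{N,\mathcal A\}$ be a directed graph with source $s$ and sink $t$, whose arcs have lower and upper capacities $l$ and $c$ (possibly infinite). The upper capacities of $n$ arcs $A^1,\dots,A^n$ are parameters $\lambda_1,\dots,\lambda_n\ge 0$. All other capacities are fixed. We write $P(\lambda)$ for the resulting max-flow problem, $V(\lambda)$ for its value, and $\mathcal F$ for the set of $\lambda\geq 0$ at which it is feasible. We assume throughout that $\mathcal F\neq\emptyset$ and that $V$ is bounded above.

By the max-flow min-cut theorem [6] there are constants $M(\delta)$, possibly infinite, such that

$$V(\lambda)=\min\{M(\delta)+\delta\cdot\lambda \mid \delta\in\{0,1\}^n\}\qquad\forall\lambda\in\mathcal F .$$

Let $\Gamma(\delta)$ be the region in which $\delta$ attains the minimum. For zero lower capacities, Theorem 3 of [13] says that each $\lambda\in\Gamma(\delta)$ has a max-flow which is a convex combination of max-flows at the extreme points of $\Gamma(\delta)$. Somers and Adler therefore store a max-flow at each extreme point. They suggest that a good algorithm of this kind would need effort proportional to $2^n$ [13, Section 2, Remark (4)].

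To test this suggestion we allow any stored vectors and any coefficients. We say that a set of vectors in $\mathbb R^{\mathcal A}$ *generates the max-flows* of $G$ if, for every $\lambda\in\mathcal F$, some linear combination of them is a max-flow for $P(\lambda)$. The coefficients may be negative and may depend on $\lambda$ in any way. Let $D(G)$ be the least size of a generating set, and let $D(n)$ be its maximum over networks with $n$ parametric arcs. The generators can always be taken to be max-flows, by choosing a basis among the max-flows in their span.

Our main result is the lower bound in

$$2.002^{\,n}\le D(n)\le 2(n+1)3^n\qquad(n\text{ sufficiently large}).$$

Thus no method which answers by linear combinations of stored flows can make do with $2^n$ of them, even up to a polynomial factor. We do not determine the exact rate of growth.

Section 2 treats parametric arcs which leave the source, with zero lower capacities. There the suggestion is correct up to a factor of order $n$, provided that convexity is given up. Section 3 proves the main lower bound. In Section 4 we admit nonzero lower capacities, prove the upper bound, and show that exponentially many flows may be needed even when $V$ is constant. Section 5 compares these results with general parametric methods and with earlier lower bounds.

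We use two elementary facts. The first is that a max-flow equals $c$ on every arc leaving the source side of a minimum cut, and equals $l$ on every arc entering it.

The second is that there is a constant $C$ such that every feasible $P(\lambda)$ has a max-flow with all entries in $[-C,C]$. To see this, take a max-flow $f$ minimizing $\sum|f|$, close it with a return arc $(t,s)$, and decompose it into cycle flows agreeing with $f$ in sign. Each cycle contains the return arc or an arc on which $f$ equals a fixed finite capacity, since otherwise its flow could be reduced. Hence $|f|\le |V(\lambda)|+C_0$, where $C_0$ is the sum of the absolute values of the fixed finite capacities. Finally, $V$ is bounded above by assumption and $V\ge -C_0$ by the cut formula. In proving upper bounds we may therefore truncate all capacity intervals to $[-C,C]$.

## 2. The source arcs case

All lower capacities in this section are zero. We start with a family of networks in which many max-flows are unique.

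**Example.** Let $\mathcal R$ be a family of nonempty subsets of $\{1,\dots,n\}$ which includes all sets of size one or two. The network $G(\mathcal R)$ has parametric arcs $A^k=(s,w_k)$ and an arc $(s,t)$ of capacity 1. For each $R\in\mathcal R$ it has a node $x_R$, arcs $(w_k,x_R)$ of infinite capacity for $k\in R$, and an arc $(x_R,t)$ of capacity 1.

Let $\sigma=(k_1,\dots,k_r)$ be a sequence of distinct indices, $0\le r\le n$. Define a flow $f^\sigma$ as follows. It saturates $(s,t)$, and for each $R\in\mathcal R$ meeting $\sigma$ it sends one unit along $s,w_k,x_R,t$, where $k$ is the first term of $\sigma$ in $R$. Put $\lambda^\sigma_k=f^\sigma(A^k)$.

Then $f^\sigma$ is the only max-flow for $P(\lambda^\sigma)$. Indeed, it saturates all arcs leaving $s$, so every max-flow does. Hence $w_{k_1}$ must fill every $x_R$ with $k_1\in R$, and by induction $w_{k_i}$ must fill every $x_R$ with $k_i\in R$ which is not yet full.

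The flows $f^\sigma$ are distinct, since the sets of size one reveal the terms of $\sigma$ and those of size two reveal their order. Their number is $\sum_{r=0}^n\binom nr r!=\lfloor e\,n!\rfloor$.

Our first theorem shows that the method of [13] is optimal in the worst case among methods using convex combinations.

**Theorem 1.** (a) *In any network with zero lower capacities, the regions $\Gamma(\delta)$ have at most $\lfloor e\,n!\rfloor$ extreme points altogether.*

(b) *Suppose a set of flows in $G(\mathcal R)$, each feasible for some parameter point, has a max-flow for every $P(\lambda)$ in its convex hull. Then it has at least $\lfloor e\,n!\rfloor$ members.*

**Proof.** (a) Let $\lambda$ be an extreme point of $\Gamma(\bar\delta)$ whose support $R$ has size $r\geq1$. Restrict to $R$ all the $\delta$ attaining the minimum at $\lambda$, and let $Q(\lambda)\subseteq[0,1]^R$ be their convex hull.

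If $Q(\lambda)$ were not full-dimensional, some $\xi\ne0$ supported on $R$ would have the same product with all these $\delta$. Then $\lambda\pm\varepsilon\xi\in\Gamma(\bar\delta)$ for small $\varepsilon$, which is impossible. So $Q(\lambda)$ contains a full-dimensional lattice simplex and has volume at least $1/r!$.

If $\delta,\delta'$ attain the minimum at $\lambda,\lambda'$ respectively, then $(\delta-\delta')\cdot(\lambda-\lambda')\le0$. Hence distinct extreme points with support $R$ give polytopes with disjoint interiors, and there are at most $r!$ of them. Sum over $R$, counting the origin once.

(b) Every feasible flow lies between 0 and 1 on $(s,t)$ and on the arcs $(w_k,x_R)$, and is determined by its values there. For $f^\sigma$ these values are all 0 or 1. Thus $f^\sigma$ is not a convex combination of other feasible flows, and it must belong to the set. □

Linear combinations reduce this number considerably.

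**Theorem 2.** *If all lower capacities are zero and all parametric arcs leave $s$, then $D(G)\le n2^{n-1}+1$. Equality holds for $G(\mathcal R)$ when $\mathcal R$ consists of all nonempty sets.*

For the upper bound we need a lemma, which will be used again in Section 4. Consider a network with arbitrary finite lower and upper capacities and a set $T$ of *terminals*. Let $\mathcal P$ be the set of functions on the arcs which respect the capacities and satisfy conservation outside $T$. For $f\in\mathcal P$, let $\phi_f(\tau)$ be the net flow out of $\tau$, and put $\phi_f(S)=\sum_{\tau\in S}\phi_f(\tau)$.

Each ordering of $T$ has a lexicographically optimal flow (Megiddo [9]), and such flows maximize linear functions of $\phi_f$ by the greedy argument of Edmonds [3]. The lemma assembles these flows from common parts.

**Lemma 1.** *Suppose $\mathcal P\ne\emptyset$. There are vectors $b(S,\tau)$, for $S\subset T$ and $\tau\in T\setminus S$, with the following property. For every ordering $\tau_1,\dots,\tau_m$ of $T$, with $S_i=\{\tau_1,\dots,\tau_i\}$, the vector*

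$$g=\sum_{i=1}^m b(S_{i-1},\tau_i)$$

*belongs to $\mathcal P$, and it maximizes $\sum_\tau\omega(\tau)\phi_f(\tau)$ over $f\in\mathcal P$ whenever $\omega(\tau_1)\ge\dots\ge\omega(\tau_m)$.*

**Proof.** Call a node set $X$ *closed* for $f$ if $f=c$ on the arcs leaving $X$ and $f=l$ on the arcs entering it. We have

$$\phi_f(X\cap T)\le c(X,\bar X)-l(\bar X,X),$$

with equality iff $X$ is closed for $f$.

Given $S\subseteq T$, let $f$ maximize $\phi_f(S)$, and let $X(S)$ be the set of nodes reachable from $S$ by augmenting paths. Then $X(S)\cap T=S$, and $X(S)$ is closed for $f$, hence for every maximizer. So the reachable set of any other maximizer lies in $X(S)$. By symmetry, $X(S)$ does not depend on $f$.

Let $S'=S\cup\{\tau\}$. Among the maximizers of $\phi_f(S)$ choose one, $f_{S,\tau}$, with the largest $\phi_f(S')$. An augmenting path from $S'$ to $T\setminus S'$ would end outside the closed set $X(S)$, and so would avoid that set entirely. It would then increase $\phi_f(S')$ without changing $\phi_f(S)$. Hence there is no such path. It follows that $f_{S,\tau}$ also maximizes $\phi_f(S')$ over $\mathcal P$, and that $X(S)\subseteq X(S')$.

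We have $X(\emptyset)=\emptyset$, and we now redefine $X(T)$ to be the set of all nodes, which is always closed. Let $b(S,\tau)$ equal $f_{S,\tau}$ on arcs with tail in $X(S')\setminus X(S)$, and zero elsewhere.

Fix an ordering and write $X_i=X(S_i)$, $Z_i=X_i\setminus X_{i-1}$ and $f_i=f_{S_{i-1},\tau_i}$. Both $X_{i-1}$ and $X_i$ are closed for $f_i$. Consider an arc from $Z_i$ to $Z_j$.

- If $i<j$, it leaves $X_i$ and $X_{j-1}$, so $f_i=f_j=c$ on it.
- If $i>j$, it enters $X_{i-1}$ and $X_j$, so $f_i=f_j=l$ on it.

Thus $g$ agrees with $f_j$ on every arc incident with $Z_j$, which gives $g\in\mathcal P$. Also every $X_i$ is closed for $g$, so $g$ maximizes every $\phi_f(S_i)$. Since $\phi_f(T)=0$,

$$\sum_\tau\omega(\tau)\phi_f(\tau)=\sum_{i<m}\bigl(\omega(\tau_i)-\omega(\tau_{i+1})\bigr)\phi_f(S_i),$$

and the lemma follows. □

**Proof of Theorem 2.** Move the tail of each $A^k$ from $s$ to a new node $\beta_k$, and give the arc capacity $C$. Apply Lemma 1 with $T=\{s,t,\beta_1,\dots,\beta_n\}$. A member $f$ of $\mathcal P$ corresponds to an $s$-$t$ flow in $G$ which carries $y_k=\phi_f(\beta_k)\geq0$ on $A^k$ and has value $v=\phi_f(s)+\sum_k y_k$.

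For $\sigma=(k_1,\dots,k_r)$, order the terminals as $s,\beta_{k_1},\dots,\beta_{k_r},t$, followed by the remaining $\beta_k$ by increasing index. Let $g^\sigma$ be the resulting vector. It has $y_k=0$ for $k\notin\sigma$: give these terminals weight $-1$ and all others weight 0, and compare with the zero flow.

For any $\mu_0,\dots,\mu_n\ge0$, some $g^\sigma$ maximizes

$$\mu_0v-\sum_k\mu_ky_k=\mu_0\phi_f(s)+\sum_k(\mu_0-\mu_k)y_k$$

over $\mathcal P$. Indeed, let $\sigma$ list the $k$ with $\mu_0-\mu_k>0$ by decreasing coefficient. Replacing the negative coefficients by zero can only increase the function and leaves its value at $g^\sigma$ unchanged. By Lemma 1, $g^\sigma$ maximizes the new function.

By the separation theorem, for each $f\in\mathcal P$ there is therefore a convex combination of the $g^\sigma$ with no smaller $v$ and no larger $y_1,\dots,y_n$. Hence the $g^\sigma$ generate the max-flows.

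Let $\sigma k$ be $\sigma$ with $k$ appended. In $g^{\sigma k}-g^\sigma$ the parts up to $\beta_{k_r}$ cancel, and the remaining parts depend only on $k$ and on the *set* $S$ of terms of $\sigma$. There are $n2^{n-1}$ pairs $(S,k)$. These differences and $g^\emptyset$ span all the $g^\sigma$, which proves the upper bound.

In $G(\mathcal R)$, the span of a generating set must contain every $f^\sigma$, and hence every difference $h(S,k)=f^{\sigma k}-f^\sigma$. This difference vanishes on the arcs leaving $w_j$ for $j\ne k$. On $(w_k,x_R)$ it is 1 if $R\cap S=\emptyset$ and 0 otherwise.

For fixed $k$, index these arcs by the complement of $R$. The values then form the inclusion matrix of the subsets of $\{1,\dots,n\}\setminus\{k\}$, which is triangular with unit diagonal. So the $h(S,k)$ are independent. They all vanish on $(s,t)$, whereas $f^\emptyset$ does not. □

**Note.** For sequences of length $n$, the values of $f^\sigma$ on the arcs $(w_k,x_R)$ form the vertices of the multiple choice polytope. The independence argument above is essentially the inversion used for that polytope by Falmagne [4] and Fiorini [5]; see also [2].

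## 3. The arbitrary arcs case

We keep zero lower capacities, but no longer require the parametric arcs to leave the source.

**Theorem 3.** *For all sufficiently large $n$ there is an acyclic network $G$, with zero lower capacities and $n$ parametric arcs, such that $D(G)\ge2.002^{\,n}$.*

One cut for each of the $2^n$ regions gives too few conditions for such a bound, so we use *pairs* of cuts. We arrange that far more than $2^n$ pairs occur as simultaneous minimum cuts, and for each pair we add an arc whose flow detects it. Lemma 2 supplies pairs which these arcs cannot confuse with one another, and Lemma 3 shows that they occur.

Let $a$ be a positive integer and let $d=64a$. A *word* is an element $z$ of $\{0,1,+,-\}^d$ with exactly $16a$ letters $+$ and exactly $16a$ letters $-$. Put

$$U(z)=\{i\mid z_i=+\},\qquad B(z)=\{i\mid z_i\in\{0,1\}\},$$

so that $|U(z)|=16a$ and $|B(z)|=32a$.

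**Lemma 2.** *There are a family $\mathcal H$ of $a$-element subsets of $\{1,\dots,d\}$ and a set $\Pi$ of pairs $(z,H)$, where $z$ is a word, $H\in\mathcal H$ and $H\subseteq B(z)$, such that:*

(i) *If $(z,H)\in\Pi$, then $H$ is the only member of $\mathcal H$ contained in $H\cup U(z)$.*

(ii) *If $(z,H),(z',H')\in\Pi$ with $z\ne z'$ and $H\ne H'$, then $z$ and $z'$ differ at some position outside $H\cap H'$.*

(iii) $|\Pi|\ge 4^d\,(1.14)^a/\bigl(32(d+1)^2\bigr)$.

**Proof.** The number of words is the largest term in the trinomial expansion of $(1+1+2)^d$, so it is at least $4^d/(d+1)^2$. We also have

$$\Bigl(\frac{32}{17}\Bigr)^a\le\binom{32a}{a}\Big/\binom{17a}{a}=\prod_{i=0}^{a-1}\frac{32a-i}{17a-i}\le2^a. \tag{1}$$

Put each $a$-element set into $\mathcal H$ with probability $\rho_1$, and select each word with probability $\rho_2$, all independently, where

$$\rho_1=\frac14\binom{17a}{a}^{-1},\qquad\rho_2=\frac14(1.65)^{-a}.$$

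Call a pair $(z,H)$ with $H\subseteq B(z)$ *present* if $z$ is selected and $H\in\mathcal H$. Let $\Pi$ consist of the present pairs which satisfy (i) and do not violate (ii) together with any present pair.

Condition on $(z,H)$ being present. Since $|H\cup U(z)|=17a$, property (i) fails with probability at most $1/4$.

Suppose that (ii) fails because of $(z',H')$. Let $J\subseteq H\cap H'$ be the nonempty set of positions where $z$ and $z'$ differ. Both words are binary on $J$, so $z'$ is determined by $J$, and $B(z')=B(z)$. For a given $J$ of size $j$, the word $z'$ is selected with probability $\rho_2$. Independently, the probability that some $H'\ne H$ with $J\subseteq H'\subseteq B(z)$ lies in $\mathcal H$ is at most

$$\rho_1\binom{32a-j}{a-j}\le\rho_1\binom{32a}{a}32^{-j}\le2^a\,32^{-j}.$$

Since $\min\{1,x\}\le x^{2/5}$ and $2^{2/5}<1.32$, property (ii) fails with probability at most

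$$\rho_2\sum_{j=1}^a\binom aj\bigl(2^a\,32^{-j}\bigr)^{2/5}\le\rho_2\Bigl(2^{2/5}\cdot\frac54\Bigr)^a\le\frac14 .$$

Thus a present pair belongs to $\Pi$ with probability at least $1/2$. By (1), the expected size of $\Pi$ is at least

$$\frac{4^d}{(d+1)^2}\binom{32a}{a}\frac{\rho_1\rho_2}{2}\ge\frac{4^d}{32(d+1)^2}\Bigl(\frac{32}{17\cdot1.65}\Bigr)^a .$$

As $32/(17\cdot1.65)>1.14$, some outcome satisfies (iii). □

Fix $\mathcal H$ and $\Pi$ as in Lemma 2. For $i=1,\dots,d$ take three nodes $T_i=\{u_{i0},u_{i1},v_i\}$, and let $T=\bigcup_iT_i$. With each $\pi=(z,H)\in\Pi$ we associate sets $L_\pi\subset R_\pi\subset T$, defined by

$$R_\pi\cap T_i=\begin{cases}T_i&\text{if }z_i=+,\\ \{u_{i0},u_{i1}\}&\text{if }z_i=-,\\ \{u_{ij}\}&\text{if }z_i=j\in\{0,1\},\end{cases}\qquad\qquad L_\pi=R_\pi\setminus\bigcup_{i\in H}T_i .$$

All the $R_\pi$ have the same cardinality, and so do all the $L_\pi$. The two sets together determine $\pi$.

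Put $K=3a|\mathcal H|+3$ and $\varepsilon=1/(16|\Pi|)$. The network $G$ has three groups of arcs.

(A) For each $i$ and each $j\in\{0,1\}$, there is an arc $(s,u_{ij})$ of capacity $K$ and a **parametric** arc $(u_{ij},v_i)$ of capacity $\lambda_{ij}$. For each $i$, there is an arc $(v_i,t)$ of capacity $2K-2$.

(B) For each $H\in\mathcal H$ there is a node $r_H$. It has arcs $(u_{ij},r_H)$ of infinite capacity for $i\in H$, $j\in\{0,1\}$, and an arc $(r_H,t)$ of capacity $3a$.

(C) For each $\pi\in\Pi$ there are two nodes $p_\pi,q_\pi$, with

- arcs $(s,p_\pi)$ and $(q_\pi,t)$ of capacity $2\varepsilon$;
- arcs $(p_\pi,w)$ for $w\in L_\pi$ and $(w,q_\pi)$ for $w\in T\setminus R_\pi$, of infinite capacity;
- a *test arc* $(p_\pi,q_\pi)$ of capacity $\varepsilon$.

The network is acyclic and has $2d$ parametric arcs. Its value is bounded, since the arcs leaving $s$ have fixed finite capacities. The source side $X$ of any minimum cut satisfies

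$$p_\pi\in X\iff L_\pi\subseteq X,\qquad\qquad q_\pi\notin X\iff X\cap T\subseteq R_\pi. \tag{2}$$

The implications from left to right are forced by the infinite arcs. If a converse failed, moving $p_\pi$ or $q_\pi$ to the other side would save $2\varepsilon$ at a cost of at most $\varepsilon$.

**Lemma 3.** *For each $\pi\in\Pi$ there is a point $\lambda^\pi\ge0$ at which $G$ has two minimum cuts whose source sides meet $T$ in $L_\pi$ and $R_\pi$ respectively.*

**Proof.** Let $\pi=(z,H)$. We first omit the arcs (C). For $S\subseteq T$, let $\kappa(S)$ be the least value of a cut whose source side meets $T$ in $S$. Then

$$\kappa(S)=\sum_{i=1}^d\kappa_i(S\cap T_i)+3a\bigl(|\mathcal H|-\nu(S)\bigr).$$

Here $\kappa_i$ is the contribution of the arcs (A) with index $i$, and $\nu(S)$ counts the $H'\in\mathcal H$ for which $S$ contains no $u_{ij}$ with $i\in H'$. Note that $\nu(R_\pi)=0$.

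Choose the parameters as in the table. The *excess* of a subset of $T_i$ is the amount by which its $\kappa_i$ exceeds $\kappa_i(R_\pi\cap T_i)$.

| Position $i$ | Parameters | $\kappa_i(R_\pi\cap T_i)$ | Alternatives of small excess |
|---|---|---|---|
| $z_i=+$ | $\lambda_{i0}=\lambda_{i1}=3K$ | $2K-2$ | $\emptyset$ (excess 2) |
| $z_i=-$ | $\lambda_{i0}=\lambda_{i1}=0$ | $0$ | none |
| $z_i=j$, $i\notin H$ | $\lambda_{ij}=0$, $\lambda_{i,1-j}=3K$ | $K$ | none |
| $z_i=j$, $i\in H$ | $\lambda_{ij}=K-3$, $\lambda_{i,1-j}=3K$ | $2K-3$ | $T_i$ (excess 1), $\emptyset$ (excess 3) |

Inspection of the eight subsets of $T_i$ shows that every other alternative has excess at least $K-2$. If $S$ uses such an alternative, then

$$\kappa(S)-\kappa(R_\pi)\ge K-2-3a|\mathcal H|=1.$$

Otherwise, let $I\subseteq H\cup U(z)$ be the set of $i$ with $S\cap T_i=\emptyset$, and let $J$ be the set of $i\in H$ with $T_i\subseteq S$. Then

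$$\kappa(S)-\kappa(R_\pi)=3|I\cap H|+2|I\cap U(z)|+|J|-3a\,\nu(S).$$

By Lemma 2(i), $\nu(S)$ is 1 if $H\subseteq I$ and is 0 otherwise. In the first case the difference is $2|I\cap U(z)|$, which vanishes exactly when $S=L_\pi$. In the second case it is a nonnegative integer which vanishes exactly when $S=R_\pi$. Thus $L_\pi$ and $R_\pi$ have a common value $\kappa_0$, and every other $S$ has value at least $\kappa_0+1$.

Now restore the arcs (C). They add to each $\kappa(S)$ an amount between 0 and $4\varepsilon|\Pi|=1/4$, independent of $\lambda$. Take any $i\in H$ and put $j=z_i$. The arc $(u_{ij},v_i)$ is cut for $R_\pi$ but not for $L_\pi$, so a change of at most $1/4$ in $\lambda_{ij}$ makes their values equal again. This keeps $\lambda_{ij}\geq0$. The common value is at most $\kappa_0+1/4$, while all other values are at least $\kappa_0+3/4$. □

**Proof of Theorem 3.** Take a generating set of size $D(G)$. For each $\pi'\in\Pi$ choose a max-flow $f^{\pi'}$ for $P(\lambda^{\pi'})$ in its span. The $\Pi\times\Pi$ matrix

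$$F(\pi,\pi')=f^{\pi'}(p_\pi,q_\pi)/\varepsilon$$

has rank at most $D(G)$. We claim that

$$F(\pi,\pi')=\begin{cases}1&\text{if }L_\pi=L_{\pi'}\text{ or }R_\pi=R_{\pi'},\\0&\text{otherwise.}\end{cases} \tag{3}$$

In the first case, (2) shows that the test arc of $\pi$ leaves one of the two minimum cuts which Lemma 3 gives for $\pi'$. Hence it is saturated.

Now suppose $L_\pi\ne L_{\pi'}$ and $R_\pi\ne R_{\pi'}$. Write $\pi=(z,H)$ and $\pi'=(z',H')$, so that $z\ne z'$. We show that the inclusions

$$L_{\pi'}\subseteq R_\pi,\qquad L_\pi\subseteq R_{\pi'} \tag{4}$$

cannot both hold. Suppose they do. Then $R_{\pi'}\cap T_i\subseteq R_\pi\cap T_i$ for $i\notin H'$, and the reverse inclusion holds for $i\notin H$. Hence $z_i=z'_i$ outside $H\cup H'$. For $i\in H\setminus H'$, the nonempty set $R_{\pi'}\cap T_i$ lies in the singleton $R_\pi\cap T_i$, so again $z_i=z'_i$. The same applies to $H'\setminus H$. Thus the words differ only inside $H\cap H'$. Lemma 2(ii) forces $H=H'$, and then $L_\pi=L_{\pi'}$, a contradiction.

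By equality of cardinalities, $L_\pi\not\subseteq L_{\pi'}$ and $R_{\pi'}\not\subseteq R_\pi$. Take $S=L_{\pi'}$ if the first inclusion in (4) fails, and $S=R_{\pi'}$ otherwise. In either case $L_\pi\not\subseteq S$ and $S\not\subseteq R_\pi$. By (2), the corresponding minimum cut has $p_\pi\notin X$ and $q_\pi\in X$. The test arc enters $X$ and so carries no flow. This proves (3).

Let $E_L(\pi,\pi')$ be 1 if $L_\pi=L_{\pi'}$ and 0 otherwise, and define $E_R$ similarly. Both equalities hold only when $\pi=\pi'$, so (3) says that

$$E_L+E_R-F\quad\text{is the identity matrix.}$$

The rank of $E_R$ is the number of distinct sets $R_\pi$. This is at most $4^d$, since $R_\pi$ depends only on $z$. The rank of $E_L$ is also at most $4^d$. Indeed, overwrite $z$ with the letter $+$ on $H$. The resulting element of $\{0,1,+,-\}^d$ determines $H$ by Lemma 2(i), and hence determines $L_\pi$. Therefore

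$$D(G)\ge|\Pi|-2\cdot4^d\ge2^{128a}\Bigl(\frac{(1.14)^a}{32(64a+1)^2}-2\Bigr). \tag{5}$$

Given $n$, take $a=\lfloor n/128\rfloor$ and add $n-128a$ isolated parametric arcs. Since $1.001^{128}<e^{0.128}<1.137$,

$$2.002^{\,n}\le2.002^{128}\cdot2^{128a}(1.137)^a .$$

For large $a$ this is smaller than the right side of (5). □

**Remarks.** (1) The network has exponentially many arcs. This is unavoidable, since $D(G)\le|\mathcal A|$.

(2) The constant 2.002 has not been optimized, and (5) exceeds $2^n$ only for very large $n$. The theorem concerns the rate of growth.

(3) The arcs (C) resemble the two-node gadget which Khan, Raghavendra, Tetali and Végh [7] use to detect a single terminal cut. Excluding (4) is a form of the familiar fooling set condition, relaxed so that two pairs may share a member.

## 4. The nonzero lower capacities case

We now allow arbitrary fixed lower capacities. The number of generators is still only singly exponential.

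**Theorem 4.** *Every network with $n$ parametric arcs and bounded max-flow value satisfies $D(G)\le2(n+1)3^n$.*

**Proof.** Replace each $A^k=(i,j)$ by two arcs $(i,\alpha_k)$ and $(\beta_k,j)$, where $\alpha_k$ and $\beta_k$ are new nodes. Give both arcs the truncated lower capacity of $A^k$ and the upper capacity $C$. Put $\alpha_0=s$ and $\beta_0=t$, and apply Lemma 1 with these $2n+2$ terminals.

Call an ordering *admissible* if $\alpha_k$ precedes $\beta_k$ for $k=0,\dots,n$. Its initial segments meet each pair $\{\alpha_k,\beta_k\}$ in one of three ways. For each next terminal $\tau$ there are thus $3^n$ possible preceding sets $S$. Hence admissible orderings use only $2(n+1)3^n$ of the vectors $b(S,\tau)$.

Let $f$ be a max-flow for $P(\lambda)$ with entries in $[-C,C]$, regarded as a member of $\mathcal P$. We claim that there are a convex combination $\bar g$ of the vectors $g$ of admissible orderings, and numbers $\theta_k\ge0$, such that

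$$\phi_f(\alpha_k)=\phi_{\bar g}(\alpha_k)-\theta_k,\qquad\phi_f(\beta_k)=\phi_{\bar g}(\beta_k)+\theta_k\qquad(k=0,\dots,n).$$

If not, the separation theorem gives weights $\omega$ with $\omega(\alpha_k)\ge\omega(\beta_k)$ for all $k$, such that $\omega\cdot\phi_f>\omega\cdot\phi_g$ for every admissible ordering. But some admissible ordering lists these weights in nonincreasing order, which contradicts Lemma 1.

For $k\ge1$, the vector $\bar g$ carries the same amount $f(A^k)-\theta_k\le\lambda_k$ on both halves of $A^k$. It therefore defines a feasible flow for $P(\lambda)$. Its value is $V(\lambda)+\theta_0$, so it is a max-flow. Thus the vectors $b(S,\tau)$ counted above generate the max-flows, when the entry on $(i,\alpha_k)$ is read as the entry on $A^k$. □

**Corollary.** $2.002\le\liminf D(n)^{1/n}\le\limsup D(n)^{1/n}\le3$.

One might hope that few flows suffice whenever $V$ and $\mathcal F$ have short descriptions. This also fails.

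**Theorem 5.** *Let $n=dm$, with $d\geq1$ and $m\ge2$. There are networks with $D(G)\ge m^d$ of each of the following kinds.*

(a) *All lower capacities are zero, and $V$ has $2^d$ linear pieces.*

(b) *All lower capacities are 0 or 1, $V$ is constant on $\mathcal F$, and $\mathcal F$ is defined by $d$ inequalities besides $\lambda\ge0$.*

**Proof.** (a) Take arcs $(s,o_i)$ of capacity 1 and parametric arcs $(o_i,w_{ij})$, for $1\le i\le d$ and $1\le j\le m$. For each $y\in\{1,\dots,m\}^d$ take a node $x_y$, infinite arcs $(w_{ij},x_y)$ for all $i$ and all $j\ne y_i$, and an arc $(x_y,t)$ of capacity $d/(m^d-1)$.

For $z\in\{1,\dots,m\}^d$, let $\lambda^z_{ij}$ be 1 if $j=z_i$ and 0 otherwise. At $\lambda^z$ no flow can reach $x_z$. Fill each other $x_y$ in equal shares from the nodes $w_{i,z_i}$ with $y_i\ne z_i$. The total is $d$, and by symmetry each of the $d$ nodes $w_{i,z_i}$ sends one unit. Hence $V(\lambda^z)=d$, and every max-flow saturates $(x_y,t)$ for $y\ne z$ and vanishes on $(x_z,t)$.

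Up to a common factor, these values form the matrix of order $m^d$ with zeros on the diagonal and ones elsewhere. It is nonsingular, so $D(G)\ge m^d$.

Any nonnegative amounts on the parametric arcs which sum to 1 for each $i$ form a convex combination of the $\lambda^z$. They can therefore be routed to $t$, as can any smaller amounts. Consequently

$$V(\lambda)=\sum_{i=1}^d\min\Bigl\{1,\sum_{j=1}^m\lambda_{ij}\Bigr\},$$

which has $2^d$ pieces.

(b) Give the arcs $(s,o_i)$ lower capacity 1. Then $\mathcal F=\{\lambda\ge0\mid\sum_j\lambda_{ij}\ge1\ \forall i\}$ and $V=d$ on $\mathcal F$. The max-flows at the points $\lambda^z$ are unchanged. □

Taking $m=2^d$ in (a) shows that $D(G)$ is not bounded by any polynomial in $n$ and the number of pieces of $V$. Taking $m=3$ in (b) gives a problem with constant value which needs $3^{n/3}$ flows.

## 5. Comparisons with general parametric methods and earlier bounds

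General multiparametric linear programming methods cover $\mathcal F$ by regions and record an affine formula for the solution in each. Such a formula consists of $n+1$ vectors, so at least $D(G)/(n+1)$ regions are needed, however degeneracy is resolved.

The Example of Section 2 gives a larger worst-case bound for these methods. An affine space of dimension at most $n$ contains at most $2^n$ zero-one vectors, since it projects injectively onto at most $n$ coordinates. One formula therefore produces at most $2^n$ of the flows $f^\sigma$. Taking only sets of size at most two in $\mathcal R$, we obtain a network with $O(n^2)$ arcs which needs at least $\lfloor e\,n!\rfloor/2^n$ affine formulas.

For general linear programs, Murty [10] showed that a single parameter can require exponentially many bases. Nemesch, Ruzika, Thielen and Wittmann [11] note that many bases may be needed even when the value is constant. Counts of bases do not bound the number of generators from below, since many bases may have their solutions in one small subspace. Such subspaces are sought, for example, in the projection methods of Sakaue and Oki [12]. Theorems 3 and 4 bound the dimension which an exact projection needs in the worst case for the present problem.

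The closest earlier lower bounds for networks concern the storage of *values*. Krauthgamer and Rika [8] and Khan et al. [7] obtain exponential bounds for terminal cut values by rank and dimension arguments. Assadi, Khanna, Li and Tannen [1] relate such bounds to summaries of max-flow values under changes of arcs. In the present problem all values are determined by the $2^n$ numbers $M(\delta)$, so counting independent values cannot give more than $2^n$. Theorem 3 passes this limit by using the conditions which two minimum cuts impose jointly on a flow. We know of no earlier result which separates the rates of growth for values and for flows.

Our lower bounds apply to methods that return linear combinations of stored vectors. They do not restrict an algorithm which solves a new max-flow problem after seeing $\lambda$. Whether $D(n)^{1/n}$ converges, and where between 2.002 and 3 its limit would lie, remains open.
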